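# A Tractable Refinement of Rational Closure with Syntax Splitting in $\mathcal{EL}^\bot$

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we refine rational closure for the description logic $\mathcal{EL}^\bot$ with role inclusions and defaults of the form $\mathbf T(C)\sqsubseteq D$. Rational closure is polynomial in this logic, but a class that is exceptional in one respect loses unrelated typical properties. Lexicographic closure repairs this defect and is intractable.

We define the *uncontested closure*. It is given by a ranked model, so it satisfies all the KLM postulates, including Or and Rational Monotonicity. It contains the rational closure, and it is invariant under renaming and under logical equivalence of the strict axioms. It satisfies syntax splitting for all $\mathcal{ALC}$ queries, and conditional syntax splitting for $\mathcal{EL}^\bot$ queries. For $\mathcal{EL}^\bot$ queries, its defeasible subsumptions belong to the lexicographic closure, and subsumption and instance checking take deterministic polynomial time. Unless P = NP, no closure with these properties satisfies conditional splitting for all Boolean queries.

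## 1 Introduction

The preferential semantics of Kraus, Lehmann and Magidor (KLM) underlies much of the work on exceptions in description logics. Its best-known construction is rational closure (Lehmann and Magidor 1992; Giordano et al. 2015). In the $\mathcal{EL}$ family, rational closure can be computed in polynomial time (Giordano and Theseider Dupré 2018; Casini et al. 2019). However, it suffers from *drowning* (Benferhat et al. 1993): since penguins do not fly, they also fail to inherit wings. Lexicographic closure (Lehmann 1995) avoids drowning, but is intractable already for Horn knowledge bases (Eiter and Lukasiewicz 2000).

Giordano and Theseider Dupré (2016) compute a minimal model semantics for $\mathcal{SROEL}$ with typicality by answer set programming. They conclude by asking for more effective notions of defeasible entailment in low complexity logics, and they name two directions: modularity and refinements of rational closure. Their experiments illustrate the first need, as eight copies of a knowledge base over separate vocabularies take about fifty times as long as one.

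The two directions meet in *syntax splitting* (Kern-Isberner et al. 2020), which requires separate modules not to affect each other's conclusions. *Conditional syntax splitting* lets the modules share names, and has been proposed as a formal criterion for the absence of drowning (Heyninck et al. 2023).

In this paper we show that a rational closure operator can be both polynomial and free of drowning in this sense, for $\mathcal{EL}^\bot$ queries. We work in $\mathcal{EL}^\bot$ with role inclusions, where typicality occurs only in defaults $\mathbf T(C)\sqsubseteq D$ and in assertions. Our closure:

- is defined by a ranked model and contains the rational closure (Theorem 1);
- does not depend on the choice of names or on how the strict axioms are written, so it never settles a conflict by an arbitrary ordering of the defaults (Theorem 1);
- satisfies syntax splitting for $\mathcal{ALC}$ queries and conditional syntax splitting for $\mathcal{EL}^\bot$ queries (Theorem 2);
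- answers $\mathcal{EL}^\bot$ subsumption and instance queries in polynomial time (Theorem 4).

A complementary lower bound explains why conditional splitting is restricted to $\mathcal{EL}^\bot$ queries (Theorem 3).

The construction traces conflicts backwards from $\bot$ along a semantic dependency relation, and applies the defaults that the trace does not reach. The trace can be computed without computing the dependency relation itself. It does not grow monotonically with what is known, and this is the obstacle to rationality. We overcome it by weighing the trace layer by layer and ranking domain elements by the resulting sequence of weights.

## 2 A rational extension of $\mathcal{EL}^\bot$

*Concepts* are given by
$$C ::= A \mid \top \mid \bot \mid C\sqcap C \mid \exists R.C .$$
When negation and disjunction are allowed, we speak of $\mathcal{ALC}$ concepts. A knowledge base (KB) is a pair $K=(S,\mathcal D)$. The *strict part* $S$ is a consistent finite set of concept inclusions and role inclusions $R_1\circ\dots\circ R_k\sqsubseteq R$, with $k\ge1$. The set $\mathcal D$ consists of finitely many *defaults* $\delta$ of the form $\mathbf T(A_\delta)\sqsubseteq B_\delta$, where $A_\delta$ and $B_\delta$ are concepts.

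Satisfiability and subsumption are understood with respect to $S$. We use the following standard facts (see Baader et al. 2005).

- Classical subsumption, ABox consistency and instance checking are polynomial.
- A satisfiable concept $C$ has a canonical model, with an element $x_C$ that belongs exactly to the subsumers of $C$.
- A consistent ABox has a canonical model, which satisfies exactly the entailed concept assertions.

A *ranked interpretation* carries a well-founded modular order, and $\mathbf T(C)$ denotes the minimal instances of $C$. The inclusions $\mathbf T(C)\sqsubseteq D$ true in one ranked interpretation satisfy all the KLM postulates, including Or and Rational Monotonicity.

A model of $S$ is *full* if every satisfiable $\mathcal{ALC}$ concept has an instance in it. Full models exist, by disjoint union. We rank their elements by functions that depend only on membership in finitely many concepts. The resulting inclusions $\mathbf T(C)\sqsubseteq D$ are then the same in all full models.

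An element *violates* $\delta$ if it belongs to $A_\delta$ but not to $B_\delta$. Let $\mathcal D_0=\mathcal D$. Let $\mathcal D_{i+1}$ contain those $\delta\in\mathcal D_i$ such that, in every model of $S$, every instance of $A_\delta$ violates a member of $\mathcal D_i$. The defaults in $\mathcal D_i\setminus\mathcal D_{i+1}$ have *rank* $i$.

We assume throughout that $\mathcal D_n=\emptyset$ for some $n$. This is the usual normal form, reached by repeatedly replacing defaults without a rank by $A_\delta\sqsubseteq\bot$ (Casini et al. 2019). In particular, every $A_\delta\sqcap B_\delta$ is satisfiable.

The *rational closure* ranks an element by the least $i$ such that it violates no member of $\mathcal D_i$. The *lexicographic closure* compares, lexicographically, the numbers of violated defaults in $\mathcal D_{n-1},\dots,\mathcal D_0$.

**Example 1.** The following KB is part of the running example of Giordano and Theseider Dupré (2016):

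$$\mathbf T(\mathit{Student})\sqsubseteq \mathit{Young},\qquad \mathbf T(\mathit{Student})\sqsubseteq \mathit{MathHater},\qquad \mathbf T(\mathit{NerdStudent})\sqsubseteq \mathit{MathLover},$$
$$\mathit{NerdStudent}\sqsubseteq \mathit{Student},\qquad \mathit{MathLover}\sqcap \mathit{MathHater}\sqsubseteq\bot .$$

The third default has rank 1 and the other two have rank 0. Rational closure drops both defaults of rank 0 for nerd students, so it does not conclude that they are typically young.

**Definition 1 (Splitting).** Partition the names into $\Sigma_0,\Sigma_1,\Sigma_2$, where $\Sigma_0$ is a finite set of concept names. A *splitting* is a decomposition $K=K_1\cup K_2$ in which $K_k=(S_k,\mathcal D^k)$ uses only $\Sigma_0\cup\Sigma_k$. It is *safe* if, for $k=1,2$ and every truth assignment to $\Sigma_0$, some model of $S_k$ has an element with that assignment which violates no default of $K_k$.

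For an entailment relation $\mid\!\sim$, consider the condition
$$K\mid\!\sim \mathbf T(E\sqcap C_1\sqcap C_2)\sqsubseteq D_1 \quad\text{iff}\quad K_1\mid\!\sim \mathbf T(E\sqcap C_1)\sqsubseteq D_1. \tag{Split}$$
Here $E$ is over $\Sigma_0$, $C_k$ is over $\Sigma_0\cup\Sigma_k$, $D_1$ is over $\Sigma_0\cup\Sigma_1$, and $E\sqcap C_2$ is satisfiable.

*Syntax splitting* requires (Split) for $\Sigma_0=\emptyset$ and $E=\top$. Such splittings are always safe. *Conditional syntax splitting* requires (Split) for every safe splitting and every conjunction $E$ that contains each name of $\Sigma_0$ or its negation. Each condition combines the relevance and independence halves of the corresponding propositional postulate.

In Example 1, the first default splits off safely with $\Sigma_0=\{\mathit{Student}\}$. Conditional splitting therefore demands that typical nerd students be young.

## 3 The uncontested closure

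We identify equivalent concepts and write $\mathcal L$ for the set of satisfiable ones. For $X\subseteq\mathcal L$, let ${\uparrow}X$ be the set of subsumers of members of $X$. We abbreviate ${\uparrow}\{Y\}$ by ${\uparrow}Y$ and put $Y^\circ={\uparrow}Y\setminus\{Y\}$. A set is satisfiable if all its finite conjunctions are.

To inspect conflicts we need a consequence relation that does not explode on them. Let $\mathit{cl}(X)$ be the least subset of $\mathcal L$ that contains $X$ and contains all subsumers of every *satisfiable* finite conjunction of its members. The empty conjunction is included.

For $Z\in\mathcal L$, write $X\Vdash Z$ if $Z\in \mathit{cl}(X)$. Write $X\Vdash\bot$ if $X$ is unsatisfiable. This relation is monotone in $X$, and $X$ and $\mathit{cl}(X)$ have the same consequences.

A *state* is a satisfiable set $W$ with $\mathit{cl}(W)=W$. Examples are ${\uparrow}C$ for $C\in\mathcal L$, and the set $\mathit{tp}(x)$ of all concepts containing an element $x$.

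Fix a finite set of concepts that is closed under subconcepts and contains $\top$ and the concepts of $K$ and of the query. Let $\mathcal A$ consist of its satisfiable members. We use $\mathcal A$ in proofs and algorithms, but the closure does not depend on it. Consider three kinds of rules:

1. derive $\top$;
2. from $Y\in\mathcal A$, derive any $Z\in\mathcal A$ with $Y\sqsubseteq Z$;
3. from $Y,Y'\in\mathcal A$, where $Y\sqcap Y'$ is in the fixed set, derive $Y\sqcap Y'$ if it is satisfiable and $\bot$ otherwise.

**Lemma 1.** *For $X\subseteq\mathcal L$ and $Z\in\mathcal A\cup\{\bot\}$, we have $X\Vdash Z$ iff the rules derive $Z$ from ${\uparrow}X\cap\mathcal A$.*

The proofs for this section are in Appendix A.

Given a state $W$ and a level $i$, let $P_i(W)$ be the least superset of $W$ closed under $\mathit{cl}$ and under the rules $A_\delta\to B_\delta$ for $\delta\in\mathcal D_i$. It collects everything these defaults could produce, and it may be unsatisfiable. Define
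$$X\vdash_{W,i}Z \quad\text{iff}\quad W\cup({\uparrow}X\cap P_i(W))\Vdash Z .$$
We omit the subscripts when they are clear. For $X\subseteq P_i(W)$, the condition is simply $W\cup X\Vdash Z$.

**Definition 2 (Critical concepts).** Fix $W$ and $i$. A concept $Y\in\mathcal L$ is *essential* for $Z$ if, for some $X\subseteq\mathcal L$,
$$X\cup\{Y\}\vdash Z\qquad\text{and}\qquad X\cup Y^\circ\nvdash Z .$$
A set $\Gamma\subseteq\mathcal L$ *contests* $\delta\in\mathcal D_i$ if ${\uparrow}B_\delta\cap\Gamma\neq\emptyset$. Its *targets* are
$$\mathit{Tg}(\Gamma)=\{\bot\}\cup\Gamma\cup\{A_\delta\mid \delta\in\mathcal D_i,\ \Gamma\text{ contests }\delta\}.$$
Let $\Gamma^0=\emptyset$, and let $\Gamma^{m+1}$ be the set of concepts essential for a member of $\mathit{Tg}(\Gamma^m)$. The union $\Gamma_i(W)$ of this increasing sequence is the set of *critical* concepts. The *targets* and *contested defaults* of $(W,i)$ are those of $\Gamma_i(W)$.

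**Lemma 2.** *Let $Z\in\mathcal A\cup\{\bot\}$ and $\Gamma\subseteq\mathcal L$.*

*(a) Every concept essential for $Z$ lies in $(P_i(W)\cap\mathcal A)\setminus W$.*

*(b) Some concept outside $\Gamma$ is essential for $Z$ iff there is an $X$ with $X\vdash Z$ and ${\uparrow}X\cap\Gamma\nvdash Z$. Given such an $X\subseteq\mathcal A$, and given $W\cap\mathcal A$ and $\Gamma\cap\mathcal A$, one such concept can be found in polynomial time.*

By (a) and induction, all targets lie in $\mathcal A\cup\{\bot\}$. By (b), targets depend on critical concepts alone. That is, for every target $Z$ of $(W,i)$ and every $X\subseteq P_i(W)$,
$$W\cup X\Vdash Z\quad\text{iff}\quad W\cup({\uparrow}X\cap\Gamma_i(W))\Vdash Z. \tag{1}$$

**Definition 3.** Let $F_i(W)$ be the least superset of $W$ closed under $\mathit{cl}$ and under the rules $A_\delta\to B_\delta$, for those $\delta\in\mathcal D_i$ that are not contested at $(W,i)$. Put
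$$F(W)=F_0(F_1(\cdots F_{n-1}(W)\cdots)).$$

The next lemma shows that $F$ is well defined. It also shows that applying defaults does not disturb the conflicts already examined.

**Lemma 3.** *The set $W'=F_i(W)$ is a state, and it contains the same targets of $(W,i)$ as $W$. For every $j\ge i$, the relations $\vdash_{W',j}$ and $\vdash_{W,j}$ agree on all targets of $(W,j)$.*

For a satisfiable concept $C$ we thus have $F({\uparrow}C)={\uparrow}C^*$, where $C^*$ is the conjunction of $C$ with the right-hand sides of the applied defaults.

**Example 2.** In Example 1, let $C=\mathit{NerdStudent}\sqcap\mathit{Tall}$. At level 1 nothing is critical, and $\mathit{MathLover}$ is added. At level 0 the only critical concept is $\mathit{MathHater}$, so $\mathit{Young}$ is added. The conjunction $\mathit{Young}\sqcap\mathit{MathHater}$ also leads to $\bot$, but it is not essential, because its proper subsumers have the same effect.

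## 4 Conflicts as ranks

We now construct a ranking that induces the map $C\mapsto C^*$. The algorithms of Section 6 never evaluate it.

Let $J$ be the set of concepts that are critical for some state at some level. It is finite, since $J\subseteq\mathcal A$. Given $W$ and $i$, let $p(Z)$ be the fraction of subsets $X\subseteq J$ with $X\vdash_{W,i}Z$. Since $W$ is satisfiable, $p(\bot)<1$. With $\Gamma^m$ as in Definition 2, put
$$\psi^m=-\log(1-p(\bot))+\sum_{Y\in\Gamma^m}p(Y)+\sum_{\delta\in\mathcal D_i,\ \Gamma^m\text{ contests }\delta}p(A_\delta),$$
and let $\Psi_i(W)=(\psi^0,\psi^1,\dots)$. Let $u_i(W)$ count the defaults $\delta\in\mathcal D_i$ that are not contested at $(W,i)$ and have $A_\delta\in W$ and $B_\delta\notin W$. Finally, put
$$\kappa(W)=\big(\Psi_{n-1}(W),\,u_{n-1}(W),\ \dots,\ \Psi_0(W),\,u_0(W)\big).$$
All sequences are compared lexicographically. By Lemma 1, $\kappa(W)$ depends only on $W\cap\mathcal A$.

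**Definition 4 (Uncontested closure).** A *$\kappa$-model* of $K$ is a full model of $S$ in which $x<y$ iff $\kappa(\mathit{tp}(x))<\kappa(\mathit{tp}(y))$. For $\mathcal{ALC}$ concepts $C$ and $D$, we write $K\models_u\mathbf T(C)\sqsubseteq D$ if the inclusion holds in the $\kappa$-models of $K$.

Enlarging a state can create critical concepts, by producing new conflicts. It can also remove them, since a known concept is never essential. The sequence $\Psi_i$ is nevertheless monotone.

**Lemma 4.** *If $W\subseteq V$ are states, then $\Psi_i(W)\le\Psi_i(V)$. Equality holds iff $\vdash_{W,i}$ and $\vdash_{V,i}$ agree on all targets of $(W,i)$. In that case $\Gamma_i(W)=\Gamma_i(V)$.*

**Proposition 1.** *If $W\subseteq V$ are states, then $\kappa(F(W))\le\kappa(V)$, and equality implies $F(W)\subseteq V$. Moreover, $u_i(F(W))=0$ for every $i$.*

**Theorem 1.** *The $\kappa$-models are ranked models of $K$, so $\models_u$ satisfies all the KLM postulates. Furthermore:*

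1. *For $\mathcal{EL}^\bot$ concepts $C,D$ with $C$ satisfiable, $K\models_u\mathbf T(C)\sqsubseteq D$ iff $C^*\sqsubseteq D$.*
2. *The relation $\models_u$ contains the rational closure, and it is classical subsumption when $\mathcal D=\emptyset$.*
3. *On $\mathcal{EL}^\bot$ queries, $\models_u$ is contained in the lexicographic closure.*
4. *The relation $\models_u$ commutes with bijective renamings and is unchanged when $S$ is replaced by an equivalent set of axioms. Adding a definition $N\equiv C$ of a fresh name does not affect queries without $N$.*

The proofs are in Appendix B.

## 5 Splitting a knowledge base

**Theorem 2.** *The uncontested closure satisfies (Split) in the following two cases.*

*(a) $\Sigma_0=\emptyset$, $E=\top$, and $C_1,C_2,D_1$ are $\mathcal{ALC}$ concepts.*

*(b) The splitting is safe, $C_1,C_2,D_1$ are $\mathcal{EL}^\bot$ concepts, and $E$ is a conjunction of names of $\Sigma_0$. In addition, for each $k$ with $E\sqcap C_k$ satisfiable, the set $P_0({\uparrow}(E\sqcap C_k))$ computed in $K_k$ contains no other name of $\Sigma_0$.*

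The additional hypothesis in (b) is vacuous when $E$ contains every name of $\Sigma_0$. Hence (b) covers all instances of conditional syntax splitting that can be written in $\mathcal{EL}^\bot$. It also covers modules that share further names which the query cannot reach.

The remaining instances are incompatible with tractability.

**Theorem 3.** *Consider an entailment relation that is given, for every role-free KB, by a full ranked model. Suppose that it contains the rational closure, is classical when $\mathcal D=\emptyset$, commutes with bijective renamings, and satisfies conditional syntax splitting for all Boolean queries. Then it is $\mathrm P^{\mathrm{NP}}$-hard to decide, even for queries $\mathbf T(C)\sqsubseteq D$ where $C$ is a conjunction of names and $D$ is a name.*

Both theorems are proved in Appendix C.

## 6 Computing the uncontested closure

Definition 2 quantifies over all sets $X$. The critical concepts can nevertheless be found by testing sets of size at most two.

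**Lemma 5.** *Let $W\subseteq V$ be states and let $\Gamma\subseteq P_i(W)\cap\mathcal A$. Suppose that*
$$X\vdash_{V,i}Z\quad\text{implies}\quad {\uparrow}X\cap\Gamma\vdash_{W,i}Z \tag{2}$$
*for all $Z\in\mathit{Tg}(\Gamma)$ and all $X\subseteq\mathcal A$ with $|X|\le2$. Then (2) holds for all $Z\in\mathit{Tg}(\Gamma)$ and all $X\subseteq\mathcal L$.*

To compute $\Gamma_i(W)$, start from $\Gamma=\emptyset$. While some set of size at most two violates (2) with $V=W$, add to $\Gamma$ the essential concept supplied by Lemma 2(b).

The same test handles individuals. An *ABox* is a finite set of assertions $C(a)$, $R(a,b)$ and $\mathbf T(C)(a)$, where $C$ is an $\mathcal{EL}^\bot$ concept. It is *consistent* with $K$ if some $\kappa$-model of $K$ satisfies it. It *entails* $D(b)$ if all such models satisfy $D(b)$.

**Theorem 4.** *Given $K$, an ABox and $\mathcal{EL}^\bot$ concepts $C,D$, each of the following can be decided in deterministic polynomial time:*

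1. *whether $K\models_u\mathbf T(C)\sqsubseteq D$;*
2. *whether the ABox is consistent with $K$;*
3. *whether the ABox entails $D(b)$.*

The proofs are in Appendix D. In Example 1, the assertion $\mathbf T(\mathit{NerdStudent}\sqcap\mathit{Tall})(\mathit{bob})$ now entails both $\mathit{MathLover}(\mathit{bob})$ and $\mathit{Young}(\mathit{bob})$.

## 7 Conclusions and Related Work

We have refined rational closure in $\mathcal{EL}^\bot$ with role inclusions while keeping its ranked semantics, its invariance under renaming and its polynomial complexity. To our knowledge, this is the first closure that combines these properties with conditional syntax splitting for $\mathcal{EL}^\bot$ queries.

Several earlier proposals pursue the same goal. The inheritance-based closure is polynomial in $\mathcal{EL}^\bot$ (Casini et al. 2019), but we know of no splitting theorem for it. The skeptical closure (Giordano and Gliozzi 2018) needs polynomially many entailment checks. It discards a whole rank when that rank contains an unresolved conflict, and Example 8 of that paper violates conditional splitting. The logic $\mathcal{DL}^N$ (Bonatti et al. 2015) preserves tractability, but rests on overriding rather than on ranked models. Lexicographic closure and system W satisfy full conditional splitting (Heyninck et al. 2023).

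Dropping only the defaults involved in a conflict is the idea of relevant closure (Casini et al. 2014), which uses justifications and loses some KLM postulates. Lean kernels give polynomial approximations of the axioms involved in justifications (Peñaloza et al. 2017). Essential concepts adapt the $D$-relation of lattice theory. Adaricheva and Nation (2014) show how reachability information for that relation can be extracted in polynomial time, and our algorithm follows this idea. The main new ingredient is the ranking of Section 4, which turns such a conflict analysis into a rational consequence relation.

The closure has limitations.

- A default may be contested although it belongs to no minimal conflict.
- As in rational closure, defaults are not propagated to role successors.
- Theorem 1(3) fails for queries with negation. If two defaults of equal rank propose disjoint properties, the typical instances may be concluded to have neither. Intersecting $\models_u$ with lexicographic closure removes such conclusions and preserves all $\mathcal{EL}^\bot$ subsumptions, but no longer guarantees Rational Monotonicity.
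- We do not treat the remaining constructs of $\mathcal{SROEL}$, such as nominals and concept products, or unrestricted occurrences of $\mathbf T$.

## References

Adaricheva, K. and Nation, J. B. 2014. On implicational bases of closure systems with unique critical sets. *Discrete Applied Mathematics* 162.

Baader, F., Brandt, S. and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. *IJCAI*.

Baader, F., Lutz, C., Sturm, H. and Wolter, F. 2002. Fusions of description logics and abstract description systems. *JAIR* 16.

Benferhat, S., Cayrol, C., Dubois, D., Lang, J. and Prade, H. 1993. Inconsistency management and prioritized syntax-based entailment. *IJCAI*.

Bonatti, P. A., Faella, M., Petrova, I. and Sauro, L. 2015. A new semantics for overriding in description logics. *Artificial Intelligence* 222.

Casini, G., Meyer, T., Moodley, K. and Nortjé, R. 2014. Relevant closure: a new form of defeasible reasoning for description logics. *JELIA*.

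Casini, G., Straccia, U. and Meyer, T. 2019. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. *Information Sciences* 501.

Eiter, T. and Lukasiewicz, T. 2000. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artificial Intelligence* 124.

Giordano, L. and Gliozzi, V. 2018. Reasoning about exceptions in ontologies: from the lexicographic closure to the skeptical closure. arXiv:1807.02879.

Giordano, L., Gliozzi, V., Olivetti, N. and Pozzato, G. L. 2015. Semantic characterization of rational closure: from propositional logic to description logics. *Artificial Intelligence* 226.

Giordano, L. and Theseider Dupré, D. 2016. ASP for minimal entailment in a rational extension of SROEL. *TPLP* 16. arXiv:1608.02450.

Giordano, L. and Theseider Dupré, D. 2018. Defeasible reasoning in SROEL: from rational entailment to rational closure. arXiv:1803.08885.

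Heyninck, J., Kern-Isberner, G., Meyer, T., Haldimann, J. and Beierle, C. 2023. Conditional syntax splitting for non-monotonic inference operators. *AAAI*.

Kern-Isberner, G., Beierle, C. and Brewka, G. 2020. Syntax splitting = relevance + independence: new postulates for nonmonotonic reasoning from conditional belief bases. *KR*.

Krentel, M. W. 1988. The complexity of optimization problems. *JCSS* 36.

Lehmann, D. 1995. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15.

Lehmann, D. and Magidor, M. 1992. What does a conditional knowledge base entail? *Artificial Intelligence* 55.

Peñaloza, R., Mencía, C., Ignatiev, A. and Marques-Silva, J. 2017. Lean kernels in description logics. *ESWC*.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** The rules are sound. Every derived concept lies in $\mathit{cl}(X)$, and if $\bot$ is derived then $\mathit{cl}(X)$, and hence $X$, is unsatisfiable.

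For completeness, first let $X'\subseteq\mathcal L$ be finite. Let $V'$ be the set derived from ${\uparrow}X'\cap\mathcal A$, and suppose $\bot\notin V'$. Take the disjoint union of the canonical models of all $Y\in X'\cup V'$. Add an element $x$ without incoming edges, and give it all the concept names and role successors of the elements $x_Y$. Then $x$ belongs to every $Y\in X'\cup V'$.

Conversely, suppose $x$ belongs to a concept $C$ of the fixed finite set. If $C$ is a name or an existential restriction, some $x_Y$ belongs to $C$, so $Y\sqsubseteq C$ and $C\in V'$. If $C$ is $\top$ or a conjunction, then $C\in V'$ by the rules and induction.

It follows that $x$ satisfies the concept inclusions of $S$. The role inclusions hold as well, because every path from $x$ can also be started at some $x_Y$. Hence $X'$ is satisfiable, and all subsumers in $\mathcal A$ of its conjunction lie in $V'$.

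By contraposition, this settles the case $Z=\bot$. For $Z\in\mathcal A$, let $V$ be the set derived from ${\uparrow}X\cap\mathcal A$, and let
$$Q=\{Y\in\mathcal L\mid{\uparrow}Y\cap\mathcal A\subseteq V\}.$$
For finite satisfiable $X'\subseteq Q$ we have $V'\subseteq V$, and $\bot\notin V'$ by soundness. Thus $\mathit{cl}(Q)=Q$. Since $X\subseteq Q$, we get $\mathit{cl}(X)\cap\mathcal A\subseteq V$. ∎

Consequently, $P_i(W)\cap\mathcal A$ is obtained from $W\cap\mathcal A$ by the three rules together with the rules $A_\delta\to B_\delta$ of $\mathcal D_i$. For $X\subseteq\mathcal A$ and $Z\in\mathcal A\cup\{\bot\}$, the relation $X\vdash Z$ is therefore decidable in polynomial time.

**Proof of Lemma 2.** (a) By Lemma 1, $X\vdash Z$ depends on $X$ only through $({\uparrow}X\cap P_i(W)\cap\mathcal A)\setminus W$. The sets ${\uparrow}(X\cup\{Y\})$ and ${\uparrow}(X\cup Y^\circ)$ differ at most in $Y$.

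(b) Let $Y\notin\Gamma$ be essential, with witness $X$. Then ${\uparrow}(X\cup\{Y\})\cap\Gamma\subseteq{\uparrow}(X\cup Y^\circ)$, so $X\cup\{Y\}$ is a set of the required kind.

Conversely, let $X\vdash Z$ and ${\uparrow}X\cap\Gamma\nvdash Z$. List $({\uparrow}X\cap\mathcal A)\setminus\Gamma$ as $Y_1,\dots,Y_r$, placing each concept before its proper subsumers. Put
$$X_s=({\uparrow}X\cap\mathcal A)\setminus\{Y_1,\dots,Y_s\}.$$
Then $X_0\vdash Z$ and $X_r\nvdash Z$. Take the first $s$ with $X_s\nvdash Z$. We have $X_s\cup\{Y_s\}\vdash Z$. Since $Y_s^\circ\cap\mathcal A\subseteq X_s$, we also have $X_s\cup Y_s^\circ\nvdash Z$. So $Y_s$ is essential, and it is found with at most $r$ tests. ∎

**Proof of Lemma 3.** Write $P=P_i(W)$ and $\Gamma=\Gamma_i(W)$. We have $W'=\mathit{cl}(W\cup H)$, where $H$ is the set of right-hand sides of the applied defaults. Here $H\subseteq P$ and ${\uparrow}H\cap\Gamma=\emptyset$. By (1), $W'\Vdash Z$ iff $W\Vdash Z$ for every target $Z$ of $(W,i)$, including $\bot$. This proves the first claim.

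Let $j\ge i$. A concept essential at $(W,j)$ lies in $P_j(W)$ and has a witness inside $P_j(W)$. On subsets of $P_j(W)$, the relations $\vdash_{W,j}$ and $\vdash_{W,i}$ coincide. Since $\mathcal D_j\subseteq\mathcal D_i$, induction on $m$ shows that every target of $(W,j)$ is a target of $(W,i)$.

Consider
$$Q=\{Y\in P\mid {\uparrow}Y\cap\Gamma\subseteq P_j(W)\}.$$
It contains $P_j(W)$ and $H$. By (1), every target of $(W,i)$ in $\mathit{cl}(Q)$ lies in $P_j(W)$. Applying this to the members of $\Gamma$ gives $\mathit{cl}(Q)=Q$.

Now let $\delta\in\mathcal D_j$ and $A_\delta\in Q$, so that $B_\delta\in P$. If $\Gamma$ does not contest $\delta$, then $B_\delta\in Q$. Otherwise $A_\delta$ is a target, so $A_\delta\in P_j(W)$, and again $B_\delta\in Q$. Hence $P_j(W')\subseteq Q$.

Finally, let $X\vdash_{W',j}Z$ for a target $Z$ of $(W,j)$. This means $W\cup H\cup({\uparrow}X\cap P_j(W'))\Vdash Z$. By (1),
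$$W\cup({\uparrow}X\cap P_j(W')\cap\Gamma)\Vdash Z .$$
Since $P_j(W')\cap\Gamma\subseteq P_j(W)$, we obtain $X\vdash_{W,j}Z$. The converse holds by monotonicity. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 4.** Since $P_i(W)\subseteq P_i(V)$, the relation $\vdash_{W,i}$ is contained in $\vdash_{V,i}$. Suppose $W$ and $V$ have the same set $\Gamma^m$, as they do for $m=0$. Then $\psi^m(W)\le\psi^m(V)$, term by term. Equality holds iff the two relations agree for all $X\subseteq J$ and all $Z\in\mathit{Tg}(\Gamma^m)$.

Such a $Z$ is a target for both states, so its essential concepts lie in $J$ in both cases. By Lemma 2(b), each relation satisfies $X\vdash Z$ iff ${\uparrow}X\cap J\vdash Z$. Equality therefore holds iff the relations agree on $\mathit{Tg}(\Gamma^m)$ for all $X\subseteq\mathcal L$. In that case the essential concepts coincide, and so do the sets $\Gamma^{m+1}$. Induction on $m$ proves all the claims. ∎

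**Proof of Proposition 1.** Put $W_n=W$ and $W_i=F_i(W_{i+1})$. By Lemmas 3 and 4, the step from $W_{i+1}$ to $W_i$ preserves $\Psi_j$ and $\Gamma_j$ for all $j\ge i$. In particular, $u_i(W_i)=0$.

The step also preserves $u_j=0$ for $j>i$. Indeed, suppose $\delta$ is counted by $u_j(W_i)$. As it was not applied, it is contested at $(W_{i+1},i)$. So $A_\delta$ is a target, and Lemma 3 gives $A_\delta\in W_{i+1}$. Then $\delta$ is also counted by $u_j(W_{i+1})$. We conclude that, for every $i$,
$$\Psi_i(F(W))=\Psi_i(W_{i+1})\qquad\text{and}\qquad u_i(F(W))=0 .$$

Now let $V\supseteq W$ and $\kappa(V)\le\kappa(F(W))$. We argue by downward induction on $i$. Suppose that $V\supseteq W_{i+1}$ and that the two values of $\kappa$ agree at all levels above $i$. Lemma 4 gives $\Psi_i(V)\ge\Psi_i(F(W))$. The assumed inequality then forces equality here, and also $u_i(V)=0$.

By Lemma 4 again, $\Gamma_i(V)=\Gamma_i(W_{i+1})$. So $V$ is closed under the rules defining $W_i$, and $V\supseteq W_i$. At the end of the induction, $\kappa(V)=\kappa(F(W))$ and $V\supseteq F(W)$. ∎

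**Proof of Theorem 1.** For every state $W$, the canonical element of the conjunction of $W\cap\mathcal A$ has $\mathcal A$-part $W\cap\mathcal A$. Hence every full model contains an element with this $\mathcal A$-part.

(1) By Proposition 1, an element with $\mathcal A$-part $F({\uparrow}C)\cap\mathcal A$ is a minimal instance of $C$, and every minimal instance belongs to $C^*$. That element belongs to $D$ only if $C^*\sqsubseteq D$.

(2) Suppose $W$ violates no member of $\mathcal D_r$. For $i\ge r$ we then have $P_i(W)=W$, so $\Gamma_i(W)=\emptyset$, and both $\Psi_i(W)$ and $u_i(W)$ vanish.

Suppose instead that $V$ violates some $\delta\in\mathcal D_r$. If $\delta$ is not contested at $(V,r)$, then $u_r(V)>0$. If it is contested, some concept is essential for $\bot$. By Lemma 2(b), some subset of $J$ then yields $\bot$, so $\psi^0>0$.

All entries of $\kappa$ are nonnegative, so $\kappa(W)<\kappa(V)$ in both cases. Thus $\kappa$ refines the order of the rational closure, and $\models_u$ contains that closure. In particular, the $\kappa$-models satisfy $\mathcal D$. If $\mathcal D=\emptyset$, then $\kappa$ is constant.

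(3) Let $x$ be a lexicographically minimal instance of $C$. Put $V=\mathit{tp}(x)$, and define $W_i$ as above from $W_n={\uparrow}C$. Suppose $V\supseteq W_{i+1}$ but $V\not\supseteq W_i$. Then $V$ violates a default of $\mathcal D_i$ that is not contested at $(W_{i+1},i)$. With $P=P_i(W_{i+1})$, let
$$N=\{Y\in P\mid{\uparrow}Y\cap\Gamma_i(W_{i+1})=\emptyset\},\qquad V'=\mathit{cl}((V\cap P)\cup N).$$
By (1) of Section 3, $V'\Vdash Z$ implies $V\Vdash Z$ for every target $Z$. Hence $V'$ is a state, and $C\in V'\subseteq P$.

If $V'$ violates $\delta\in\mathcal D_i$, then $B_\delta\in P\setminus(N\cup V)$. So $\delta$ is contested, $A_\delta$ is a target, and $V$ violates $\delta$ too. Thus, within $\mathcal D_i$, the state $V'$ violates a proper subset of the defaults violated by $V$. An element with the $\mathcal A$-part of $V'$ contradicts the minimality of $x$. Therefore $V\supseteq W_0$, and $x$ belongs to $C^*$.

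(4) The ranks and $\kappa$ are defined from the defaults and the models of $S$ alone, without choices. This gives the first two claims. For a definition $N\equiv C$, include $C$ in the fixed finite set. Models of $S$ expand to models of the definition. Up to equivalence, $N$ adds no member to $\mathcal A$ and no rule. So the ranks, $J$ and $\kappa$ are unchanged. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 2

Fix a safe splitting. The first step is the standard fusion construction (Baader et al. 2002).

*Gluing.* Let $x_k$ be an element of a model of $S_k$, for $k=1,2$, and suppose $x_1$ and $x_2$ agree on $\Sigma_0$. Then some model of $S$ has an element that, for both $k$, satisfies the same $\mathcal{ALC}$ concepts over $\Sigma_0\cup\Sigma_k$ as $x_k$.

To see this, take both models countable. By safety, we can add disjoint countable models until every assignment to $\Sigma_0$ is realized infinitely often in each. Choose a bijection between the domains that preserves these assignments and matches $x_1$ with $x_2$. Transport the interpretation of $\Sigma_2$ along it.

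Gluing has three consequences.

- $S$ and $S_k$ agree on satisfiability and subsumption over $\Sigma_0\cup\Sigma_k$.
- A default has the same rank in $K$ as in its own module. This follows by induction on $i$, gluing a witness for one module to an element that violates no default of the other.
- The following statement holds, as does its mirror image.

> (∗) Let $Y$ be a satisfiable concept over $\Sigma_0\cup\Sigma_1$, let $Z$ be over $\Sigma_0\cup\Sigma_2$, and let $Y\sqsubseteq Z$. Then $E'\sqsubseteq Z$, where $E'$ is the conjunction of the names of $\Sigma_0$ that subsume $Y$.

For (∗), glue the canonical elements of $Y$ for $S_1$ and of $E'$ for $S_2$. They agree on $\Sigma_0$, since by safety $E'$ implies no further name of $\Sigma_0$.

*Decomposition.* Choose $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where $\mathcal A_k$ is over $\Sigma_0\cup\Sigma_k$ and is built from $K_k$ and $\Sigma_0$. In case (b), it also includes $E\sqcap C_k$ and, for $k=1$, the concept $D_1$.

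Call a state $W^k$ of $K_k$ *confined* if it contains $E$ and $P_0(W^k)$ contains no name of $\Sigma_0$ outside $E$. If $W^k$ is confined, so is $F_i(W^k)$. If $\Sigma_0=\emptyset$, every state is confined. By Lemma 1, we may restrict all sets to $\mathcal A$ or $\mathcal A_k$.

Let $W^1$ and $W^2$ be confined. By (∗), a member of $\mathcal A_2$ that subsumes a member of $P_0(W^1)$ already lies in $W^2$, and symmetrically. Every conjunction rule lies within one $\mathcal A_k$. So, for $W^k\subseteq X^k\subseteq P_0(W^k)$, the rules of $K$ derive from $X^1\cup X^2$ exactly the union of what the two modules derive separately.

Hence $W=W^1\cup W^2$ is the $\mathcal A$-part of a state of $K$, and $P_i(W)=P_i(W^1)\cup P_i(W^2)$. For $X\subseteq P_i(W)$:

- if $Z\in\mathcal A_k$, then $X\vdash Z$ in $K$ iff $X\cap\mathcal A_k\vdash Z$ in $K_k$;
- $X\vdash\bot$ in $K$ iff $X\cap\mathcal A_k\vdash\bot$ in $K_k$ for some $k$.

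Let $Y\in P_i(W^1)\setminus W$. Then ${\uparrow}Y\cap\mathcal A_2\subseteq W$. So $Y$ can be essential only for $\bot$ and for members of $\mathcal A_1$, and it is essential in $K$ iff it is essential in $K_1$. For $\bot$, a witness in $K$ restricts to one in $K_1$. Conversely, a witness inside $P_i(W^1)$ works in $K$, because $W^2$ is satisfiable. The same holds with the modules exchanged.

By (∗), a default with $A_\delta\in P_i(W)$ can be contested only by critical concepts of its own module. Any other default is never applied, and no concept is essential for its $A_\delta$. By induction, each $\Gamma^m$ in $K$ is the union of the corresponding sets in $K_1$ and $K_2$. Therefore $F_i(W)\cap\mathcal A_k=F_i(W^k)\cap\mathcal A_k$, and the same holds for $F$.

*Part (b).* If $E\sqcap C_1$ is unsatisfiable, both sides of (Split) hold. Otherwise take $W^k={\uparrow}(E\sqcap C_k)$. Then $W$ is the $\mathcal A$-part of ${\uparrow}(E\sqcap C_1\sqcap C_2)$, and Theorem 1(1) gives (Split).

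*Part (a).* Here (∗) says that the only subsumptions across the modules have the form $Y\sqsubseteq\top$. All states decompose as above, and every default can be contested only from its own module. The set $J$ is the disjoint union of the sets $J_1$ and $J_2$ of the two modules.

For $Z\in\mathcal A_k$, the value $p(Z)$ is thus the same in $K$ as in $K_k$. Moreover,
$$1-p(\bot)=(1-p_1(\bot))(1-p_2(\bot)),$$
where $p_k$ is computed in $K_k$. So every $\psi^m$ and every $u_i$ is additive. Padding with zeros at levels without defaults, we obtain
$$\kappa_K(W)=\kappa_{K_1}(W^1)+\kappa_{K_2}(W^2).$$

Lexicographic order is compatible with addition. By gluing, any instance of $C_1$ can be combined with any instance of $C_2$. Hence an instance of $C_1\sqcap C_2$ is minimal iff it minimizes $\kappa_{K_1}$ on $C_1$ and $\kappa_{K_2}$ on $C_2$. Every minimal instance of $C_1$ for $K_1$ occurs in such a combination. This proves (Split). ∎

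### C.2 Proof of Theorem 3

Given a satisfiable 3CNF formula $\varphi$ over $x_1,\dots,x_m$ and an index $q$, it is $\mathrm P^{\mathrm{NP}}$-hard to decide whether $x_q$ is true in the lexicographically greatest model of $\varphi$ (Krentel 1988). The restriction to satisfiable 3CNF formulas is obtained with the usual auxiliary variables.

Introduce names called *heads*: $L_j^0$ and $L_j^1$ of level $m$, and $M_j$ of level $m-j$, for $1\le j\le m$. A head $H$ of level $r$ has a *gadget* with its own names $A_0,\dots,A_r$ and $B_0,\dots,B_{r-1}$. Writing $B_r=H$, the gadget consists of
$$\mathbf T(A_t)\sqsubseteq B_t\ \ (t\le r),\qquad A_{t+1}\sqsubseteq A_t,\quad A_{t+1}\sqcap B_t\sqsubseteq\bot\ \ (t<r).$$
For every nonempty set $s$ of at most three heads, add a *guard* $G_s$ with the axiom $G_s\sqcap\bigsqcap s\sqsubseteq\bot$. Call the resulting KB $K$.

The default $\mathbf T(A_t)\sqsubseteq B_t$ has rank $t$. All splittings below are safe, as is seen by making the unshared names false.

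We identify satisfiable valuations of the names of $K$ with the concepts describing them. The ranked model totally preorders them, and for $v\ne v'$ we have $v<v'$ iff $\mathbf T(v\sqcup v')\sqsubseteq v$ is entailed. By (Split), valuations differing only on $\Sigma_1$ are ordered in $K$ as they are in $K_1$.

For a set $h$ of heads, let $v_h$ make exactly the heads in $h$ and all the names $A_t$ true. We establish three facts.

(i) *Guards do not affect the rank.* Let $K_1$ consist of the guard axioms, with the heads shared. Since $K_1$ has no defaults, all its valuations are tied. So any valuation with all $A_t$ true and with heads $h$ is tied with $v_h$.

(ii) *Let $h\ne h'$, and suppose all heads of the highest level $r$ in $h\mathbin\triangle h'$ belong to $h$. Then $v_h<v_{h'}$.* Let $K_2$ consist of the gadgets of the heads outside $h\mathbin\triangle h'$, with those heads shared. In the remaining KB $K_1$, the valuation $v_h$ violates only defaults of rank below $r$, while $v_{h'}$ violates one of rank $r$. Rational closure gives the claim.

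(iii) *If $\sigma$ permutes the heads of level $m$, then $v_h$ and $v_{\sigma h}$ are tied.* The permutation extends to a renaming of finite order that maps $K$ to itself. A strict inequality would therefore produce a cycle.

By (ii) and (iii), the valuations $v_h$ are ordered first by the number of true heads of level $m$, with more being better. Ties are then decided lexicographically by $M_1,\dots,M_m$.

Read $L_j^b$ as "$x_j=b$". Let $C$ be the conjunction of all names $A_t$ and of the guards for the following sets:

- $\{L_j^0,L_j^1\}$ and $\{L_j^0,M_j\}$, for every $j$;
- for each clause of $\varphi$, the set of heads that falsifies it.

The minimal instances of $C$ have $m$ true heads of level $m$, so they describe models of $\varphi$. In such an instance, $M_j$ can be true exactly when $x_j$ is. Hence $\mathbf T(C)\sqsubseteq M_q$ is entailed iff $x_q$ is true in the greatest model. ∎

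## Appendix D: Proofs for Section 6

**Proof of Lemma 5.** Fix $X$, put $X'={\uparrow}X\cap\Gamma$, and let
$$Q=\{Y\in P_i(V)\cap\mathcal A\mid X'\vdash_{W,i}Z\text{ for all }Z\in{\uparrow}Y\cap\Gamma\}.$$
We first observe:

> (†) If $U\subseteq Q$, $|U|\le2$, $Z\in\mathit{Tg}(\Gamma)$ and $U\vdash_{V,i}Z$, then $X'\vdash_{W,i}Z$.

Indeed, the hypothesis gives $W\cup({\uparrow}U\cap\Gamma)\Vdash Z$, and ${\uparrow}U\cap\Gamma\subseteq\mathit{cl}(W\cup X')$.

Since $\Gamma\subseteq P_i(W)$, the set $Q$ contains ${\uparrow}X\cap P_i(V)\cap\mathcal A$. It contains $V\cap\mathcal A$, by (†) with $U=\emptyset$. It is closed under the rules with conclusion in $\mathcal A$, by (†) with $U$ the set of premises.

Now let $X\vdash_{V,i}Z$ with $Z\in\mathit{Tg}(\Gamma)$, and take the derivation given by Lemma 1. All members of $\mathcal A$ in this derivation lie in $Q$. If $Z\ne\bot$, apply (†) to $U=\{Z\}$. If $Z=\bot$, apply it to the premises of the last rule. ∎

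**Proof of Theorem 4.** We represent states by their $\mathcal A$-parts.

*Ranks.* Some instance of $A_\delta$ violates no member of $\mathcal D_i$ iff $P_i({\uparrow}A_\delta)$ is satisfiable. So the sets $\mathcal D_i$ can be computed in polynomial time, and we may take $n\le|\mathcal D|$.

*Subsumption.* The procedure of Section 6 adds only critical concepts. It stops after at most $|\mathcal A|$ additions, each requiring polynomially many polynomial tests. When it stops, Lemmas 5 and 2(b) show that $\Gamma$ contains every concept essential for a member of $\mathit{Tg}(\Gamma)$. Hence $\Gamma=\Gamma_i(W)$.

The state $F_i(W)$ is then obtained by forward chaining, and $C^*$ after $n$ stages. By Theorem 1(1), one classical subsumption test answers the query. If $C$ is unsatisfiable, the answer is positive.

*ABoxes.* Replace every assertion $\mathbf T(C)(a)$ by $C^*(a)$, and report inconsistency if $C$ is unsatisfiable. For each such individual $a$, let $C_a$ be the conjunction of the members of $\mathcal A$ that the current ABox classically entails for $a$. Add $Y(a)$ for all $Y\in F({\uparrow}C_a)\cap\mathcal A$. Repeat until nothing changes or the ABox becomes classically inconsistent. This takes polynomially many rounds.

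Every added assertion holds in all $\kappa$-models of the original ABox. Indeed, a minimal instance of $C$ that belongs to $C_a\sqsubseteq C$ is also a minimal instance of $C_a$, so Theorem 1(1) applies. In particular, a classical inconsistency excludes all $\kappa$-models.

Otherwise, at termination, ${\uparrow}C^*\subseteq{\uparrow}C_a=F({\uparrow}C_a)$ for each assertion $\mathbf T(C)(a)$. By Proposition 1, $\kappa({\uparrow}C^*)$ and $\kappa({\uparrow}C_a)$ are the least values of $\kappa$ on $C$ and on $C_a$.

If these values differ for some assertion, then $a$ cannot be a typical $C$, and the ABox is inconsistent. If they agree for all assertions, take the disjoint union of a full model and the canonical model of the final classical ABox. Ordered by $\kappa$, it is a $\kappa$-model of the original ABox. Entailment of $D(b)$ then coincides with classical entailment from the final ABox.

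It remains to test equality of the two values in polynomial time. Both states have $u_i=0$ at every level, so only the sequences $\Psi_i$ need comparing. Put $W={\uparrow}C^*$, $V={\uparrow}C_a$ and $\Gamma=\Gamma_i(W)$. By Lemmas 2(b) and 4, $\Psi_i(W)=\Psi_i(V)$ iff (2) holds for all targets and all $X$. By Lemma 5, it suffices to test the sets $X\subseteq\mathcal A$ of size at most two. ∎
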